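# SHARP CONTINUITY PROPERTIES OF PARAMETRIC CUBIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider minimizing a polynomial of total degree at most three in variables $x$ and parameters $z$, subject to linear inequalities in $(x,z)$, with $z$ ranging over a polytope. Let $\rho$ be the distance, truncated at 1, from $z$ to the parameters for which the problem is unbounded below. Where $\rho>0$, we show that the smallest solution, the optimal value and the local Lipschitz modulus of that value are $O(\rho^{-2})$, $O(\rho^{-3})$ and $O(\rho^{-4})$. The solution set, even if unbounded, is locally upper Hölderian of order $1/2$ there. The constants depend on the problem, but the exponents do not depend on its dimension. Examples show that every exponent is best possible, that all four conclusions fail in degree four, and that the polytope cannot be replaced by any other compact convex set.

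## SIGNIFICANCE AND EXPLANATION

Solutions of convex quadratic programs respond mildly to changes in the linear cost and the right-hand side, because they depend on those data in a piecewise linear way. That structure is lost if the Hessian also changes, or if the objective is cubic. We show that much of the stability survives, find the worst rates at which it can deteriorate, and give examples showing where it ends.

---

**1. Introduction.** Robinson [16] proved that polyhedral multifunctions are locally upper Lipschitzian, and he deduced two continuity theorems for optimal values. The first requires a bounded feasible set, and the second a polyhedral solution multifunction. Our purpose is to find how far such conclusions extend, for polynomial objectives, when both requirements are dropped. This section describes the problem. Section 2 contains the main estimates and the examples that limit them, and Section 3 applies them to the problems studied in [16].

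Let

$$G:=\{(x,z)\in\mathbb R^n\times\mathbb R^m \mid Dx+Ez\le a\}$$

be nonempty, and put $X(z):=\{x\mid (x,z)\in G\}$ and $Z:=\{z\mid X(z)\neq\emptyset\}$. Unless we say otherwise, $Z$ is assumed bounded, so it is a *polytope* (a bounded polyhedral convex set). One can confine the parameters to a given polytope by adding its inequalities to those of $G$.

Let $f$ be a polynomial of total degree at most three in $(x,z)$, and let $r\in\{2,3\}$ be an upper bound for its degree in $x$ alone. Define

$$v(z):=\inf\{f(x,z)\mid x\in X(z)\},\qquad P(z):=\{x\in X(z)\mid f(x,z)=v(z)\}. \tag{1}$$

We assume no convexity of $f$, no constraint qualification, and no boundedness of $X(z)$ or $P(z)$. An example with $r=2$ is

$$\text{minimize }\ \tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{subject to }\ Dx\le b, \tag{2}$$

with $z=(H,c,b)$. In [16] the matrix $H$ is fixed and positive semidefinite. When $H$ varies, $P$ need not be polyhedral.

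Norms are Euclidean, $B$ is the closed unit ball, and $d[y,S]$ is the distance from $y$ to $S$, with $d[y,\emptyset]=+\infty$. For $z\in Z$ let

$$\rho(z):=\min\{1,d[z,U]\},\qquad\text{where } U:=\{z'\in Z\mid v(z')=-\infty\}.$$

Only parameters in $Z$ enter this definition. Thus $\rho\equiv1$ whenever $v$ is finite on $Z$, even if arbitrarily small perturbations of other kinds make the problem unbounded.

At points where $\rho>0$, the worst possible behavior turns out to be the following.

| | $r=2$ | $r=3$ |
|---|---|---|
| norm of the smallest solution | $\rho^{-1}$ | $\rho^{-2}$ |
| absolute value of $v$ | $\rho^{-1}$ | $\rho^{-3}$ |
| local Lipschitz modulus of $v$ on $Z$ | $\rho^{-2}$ | $\rho^{-4}$ |
| upper Hölder exponent of $P$ | $1$ | $1/2$ |

Andronov, Belousov and Shironin [2] proved that a cubic bounded below on a polyhedral convex set attains its infimum there; see also Klatte [11]. Our Proposition 1 is a parametric and quantitative form of their theorem. Klatte [10] obtained Lipschitz results for nonconvex quadratic programs with a fixed Hessian. Perturbations of the whole objective are treated by Lee, Tam and Yen [12] for quadratics and by Hieu [8] for polynomials. Their continuity criteria for a finite optimal value require the leading form to be positive on nonzero recession directions, which excludes unbounded solution sets.

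General polynomial error bounds also yield Hölder stability, but with exponents that deteriorate with the dimension [13]. The idea of bounding solutions by powers of a distance to ill-posedness comes from Renegar's work on linear programming [15]. The monograph [3] also concerns stability of polynomial programs; we have not been able to consult it.

**2. Continuity results.** We shall use Hoffman's theorem [9] repeatedly: for each matrix $M$ there is $\kappa>0$ such that, whenever $S=\{y\mid My\le s\}$ is nonempty,

$$d[y,S]\le\kappa\|(My-s)_+\|\quad\text{for all }y.$$

It is important that $\kappa$ does not depend on $s$. The letters $C$ and $\gamma$ denote positive constants. They may change from line to line, but do not depend on the points or indices being varied.

Our first lemma concerns a single polynomial, without parameters.

**LEMMA 1:** *Let $g$ be a polynomial of degree at most $r\in\{2,3\}$, nonnegative on a polyhedral convex set $Y$. Suppose that $S:=\{y\in Y\mid g(y)=0\}$ is nonempty. Then $S$ is a finite union of polyhedral convex sets, and on each bounded subset of $Y$ one has, for some $\gamma>0$,*

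$$g(y)\ge\gamma\, d[y,S]^r. \tag{3}$$

PROOF: Let $\Phi$ be a face of $Y$ for which $S_\Phi:=S\cap\operatorname{ri}\Phi$ is nonempty. On the line through two distinct points of $S_\Phi$, the polynomial $g$ has two double zeros, so it vanishes identically. Hence $S_\Phi$ is convex, and $g$ vanishes on its affine hull. It follows that $S$ is the union of the finitely many sets $\Phi\cap\operatorname{aff}S_\Phi$.

To prove (3), we may intersect $Y$ with a large cube and so assume it is a polytope. We use induction on its dimension, the case of dimension zero being trivial. By compactness it suffices to prove (3) near each point of $S$, and we take that point to be the origin.

Write $g=g_1+g_2+g_3$ with $g_i$ homogeneous of degree $i$, and let $T$ be the tangent cone to $Y$ at $0$. Then $g_1\ge0$ on $T$, and $g_2\ge0$ on $T_0:=\{y\in T\mid g_1(y)=0\}$. If $y\in T$ and $y'$ is its nearest point in $T_0$, then $\|y'\|\le\|y\|$, and $\|y-y'\|\le Cg_1(y)$ by Hoffman's theorem. Therefore

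$$g_2(y)\ge g_2(y)-g_2(y')\ge-C\|y\|g_1(y).$$

We can thus choose a closed cube $W$ centered at $0$ so small that $Y\cap W=T\cap W$, that $g_1+g_2\ge0$ on this set, and that $W$ misses every piece of $S$ not containing $0$.

Let $y\in Y\cap W$ and $0\le t\le1$. We have

$$g(ty)-t^rg(y)=\begin{cases}t(1-t)\,g_1(y),&r=2,\\ t(1-t)\,[\,g_1(y)+t(g_1(y)+g_2(y))\,],&r=3,\end{cases}$$

so $g(ty)\ge t^rg(y)$. Since $S\cap W$ is star-shaped about $0$, we also have $d[ty,S]\le t\,d[y,S\cap W]$.

Each facet of $W$ meets $Y$, if at all, in a polytope of smaller dimension than $Y$. On that polytope $g(y)\ge\gamma\,d[y,S\cap W]^r$, by induction if it meets $S$ and by compactness otherwise. Every nonzero point of $Y\cap W$ has the form $ty$, with $y$ in one of these polytopes and $0<t\le1$. The last three inequalities now give (3) on $Y\cap W$, completing the proof.

For $r=2$, inequality (3) is contained in the error bound of Luo and Sturm [14]. Convexity of the set of local minimizers of an unconstrained cubic appears in [1].

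We return to (1). For $w=(x,z)$ and $h\in\mathbb R^n$, write $w+h$ for $(x+h,z)$. Taylor's formula reads

$$f(w+th)=f(w)+t\,q_h(w)+t^2\ell_h(w)+t^3\varphi(h), \tag{4}$$

where

$$q_h(w):=\langle\nabla_xf(w),h\rangle,\qquad \ell_h(w):=\tfrac12\langle h,\nabla^2_{xx}f(w)h\rangle.$$

Because $f$ has total degree at most three, $q_h$ is at most quadratic in $w$, $\ell_h$ is affine in $w$, and the cubic form $\varphi$ is independent of $w$. If $r=2$ then $\varphi=0$.

Let $K:=\{h\mid Dh\le0\}$. If $w=(x,z)\in G$, $z\notin U$ and $h\in K$, then (4) is bounded below for $t\ge0$. Consequently,

$$\varphi(h)\ge0;\qquad \varphi(h)=0\ \Rightarrow\ \ell_h(w)\ge0;\qquad \varphi(h)=\ell_h(w)=0\ \Rightarrow\ q_h(w)\ge0. \tag{5}$$

There will be nothing to prove if $U=Z$, so assume $U\ne Z$. Then $\varphi\ge0$ on $K$. Let $N$ be the closed cone $\{h\in K\mid\varphi(h)=0\}$. Lemma 1 and homogeneity give $\varphi(h)\ge\gamma\,d[h,N]^3$ for all $h\in K$.

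Since $Z$ is bounded, the recession cone of $G$ is $K\times\{0\}$. Hence there is a polytope $G_0\subset G$ such that each $w=(x,z)\in G$ can be written as $p+h$ with $p\in G_0$ and $h\in K$ [17, §19]. Let $\bar h$ be a nearest point of $N$ to $h$, and put $e:=\|h-\bar h\|\le\|h\|$. Expanding at $p$, we find

$$f(w)\ge-C-C\|h\|+\ell_{\bar h}(p)-C\|h\|e+\gamma e^3.$$

If $r=2$ then $e=0$. If $r=3$, the last two terms sum to at least $-C\|h\|^{3/2}$. In either case,

$$f(w)\ge\ell_{\bar h}(p)-C(1+\|x\|)^{r/2}. \tag{6}$$

The next lemma says that feasible points of moderate cost, if much longer than $\rho^{1-r}$, can be shortened without increasing the cost.

**LEMMA 2:** *Let $w_k=(x_k,z_k)\in G$ and $\rho_k:=\rho(z_k)>0$. Suppose that $f(w_k)$ is bounded above, that $\|x_k\|\rho_k^{r-1}\to\infty$, and that $x_k/\|x_k\|\to u$. Then $u\in N$, and for all large $k$ one has $w_k-u\in G$ and*

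$$f(w_k)-f(w_k-u)\ge\ell_u(w_k)\ge0. \tag{7}$$

PROOF: As $\rho_k\le1$, we have $\|x_k\|\to\infty$, and so $u\in K$. Also $f(w_k)/\|x_k\|^3\to\varphi(u)$, whence $\varphi(u)\le0$ and $u\in N$. Abbreviate $\ell_u$ and $q_u$ to $\ell$ and $q$.

Put $\theta:=1/(2\sqrt m)$, and let $G_k$ consist of those $(x,z)\in G$ for which each coordinate of $z-z_k$ has absolute value at most $\theta\rho_k$. Such $z$ lie within $\rho_k/2$ of $z_k$, so (5) holds throughout $G_k$. We first show that $L:=\{w\in G\mid\ell(w)\le0\}$ meets $G_k$ for all large $k$.

Decompose $w_k=p_k+h_k$ as above, and put $u_k:=\bar h_k/\|x_k\|\in N$. Since $h_k/\|x_k\|\to u\in N$, we have $u_k\to u$. Note that $r/2-2=-1/(r-1)$ for both values of $r$. Thus (5) and (6) give

$$0\le\ell_{u_k}(p_k)\le C\|x_k\|^{-1/(r-1)}=o(\rho_k). \tag{8}$$

The coefficients of the affine functions $\ell_{u_k}$ converge to those of $\ell$, and the $p_k$ are bounded. Hence $\ell(p_k)\to0$. In particular $L$ is nonempty, since otherwise $\ell$ would attain a positive minimum on $G$.

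Suppose that $d[p_k,L]>\theta\rho_k$ for infinitely many $k$. For these $k$, let $\sigma_k\in\mathbb R^{n+m}$ be the unit vector pointing from $p_k$ toward its nearest point in $L$. Hoffman's theorem gives $d[p_k,L]\le\kappa\ell(p_k)$, so $\langle\nabla\ell,\sigma_k\rangle\le-1/\kappa$. For large $k$, then, $\langle\nabla\ell_{u_k},\sigma_k\rangle\le-1/(2\kappa)$. The point $p_k+\theta\rho_k\sigma_k$ belongs to $G_k$, where $\ell_{u_k}\ge0$ by (5). It follows that

$$\ell_{u_k}(p_k)\ge\theta\rho_k/(2\kappa),$$

contrary to (8). Therefore $L\cap G_k\neq\emptyset$ for large $k$. By (5), $q\ge0$ on $L\cap G_k$.

Now let $s_k$ be the largest $s\in[0,\|x_k\|]$ with $w_k-su\in G$, and put $y_k:=w_k-s_ku\in G_k$. A constraint with $D_iu=0$ does not restrict $s$. A constraint with $D_iu<0$ has slack $\|x_k\|(-D_iu+o(1))$ at $w_k$. Thus $s_k/\|x_k\|\to1$ and $1+\|y_k\|=o(s_k)$. In particular, $w_k-u\in G$ for large $k$.

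The inequalities defining $L\cap G_k$ have a matrix independent of $k$. So there are points $y_k'\in L\cap G_k$ with

$$\|y_k-y_k'\|\le C\ell(y_k)\le C(1+\|y_k\|).$$

Since $q$ is at most quadratic and $q(y_k')\ge0$, we obtain

$$q(y_k)\ge-C(1+\|y_k\|)\,\ell(y_k).$$

Finally, $\varphi(u)=0$ implies $\ell(w_k)=\ell(y_k)\ge0$, and (4) at $y_k$ gives

$$f(w_k)-f(w_k-u)=q(y_k)+(2s_k-1)\ell(y_k)\ge[\,2s_k-1-C(1+\|y_k\|)\,]\,\ell(w_k).$$

The bracket tends to $+\infty$, which proves (7).

**PROPOSITION 1:** *Let $Z$ be bounded, and let $f$ have total degree at most three and degree at most $r\in\{2,3\}$ in $x$. There is a constant $C$ such that, for each $z\in Z$ with $\rho(z)>0$, the set $P(z)$ is nonempty and*

$$d[0,P(z)]\le C\rho(z)^{1-r}, \tag{9}$$

$$|v(z)|\le C\rho(z)^{3-2r}, \tag{10}$$

$$v(z')\le v(z)+C\rho(z)^{2-2r}\|z'-z\|\quad\text{for all }z'\in Z. \tag{11}$$

*In particular, if $v$ is finite on $Z$, then it is Lipschitzian on $Z$ and one bounded set meets every $P(z)$, $z\in Z$.*

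PROOF: We claim that for some $C$, and all $z$ with $\rho(z)>0$, each nonempty level set $\{x\in X(z)\mid f(x,z)\le\alpha\}$ meets $C\rho(z)^{1-r}B$. Otherwise there are parameters $z_k$, and elements $x_k$ of least norm in such level sets, with $\|x_k\|\rho(z_k)^{r-1}\to\infty$. Any point of $X(z_k)$ shorter than $x_k$ has a larger objective value. Comparison with points of $G_0$ therefore shows that $f(x_k,z_k)$ is bounded above.

Pass to a subsequence on which $x_k/\|x_k\|\to u$. By Lemma 2, for large $k$ the point $x_k-u$ belongs to the same level set as $x_k$. It is also shorter than $x_k$ for large $k$, a contradiction.

The claim shows that the infimum in (1) can be taken over the compact set $X(z)\cap C\rho(z)^{1-r}B$. This gives attainment and (9). Fix $x\in P(z)$ in that ball. By (5) and (6),

$$v(z)\ge-C(1+\|x\|)^{r/2}\ge-C\rho(z)^{-r(r-1)/2}.$$

Here $r(r-1)/2=2r-3$. Also $v(z)\le\max_{G_0}f$, so (10) follows.

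Given $z'\in Z$, Hoffman's theorem provides $x'\in X(z')$ with $\|x'-x\|\le C\|z'-z\|$. As $Z$ is bounded and $\nabla f$ is at most quadratic, we have $\|\nabla f\|\le C\rho(z)^{2-2r}$ on the segment from $(x,z)$ to $(x',z')$. The inequality $v(z')\le f(x',z')$ now gives (11). The last assertion is the case $\rho\equiv1$, and the proof is finished.

Since $\rho$ is continuous, using (11) in both directions gives the local Lipschitz moduli in the table. The device of shortening a point of least norm along a limiting direction was used by Blum and Oettli [4] for quadratic programs. The rates here come from (6) and (8).

None of the exponents can be improved. For $r=3$, take $Z=[0,1]$ and

$$\text{minimize }\ zx_1^2-2x_1x_2+\tfrac23x_2^3\quad\text{subject to }\ x_2\ge0.$$

At $z=0$ the problem is unbounded below. For $z>0$, minimization in $x_1$ gives $x_1=x_2/z$ and leaves $-x_2^2/z+\frac23x_2^3$. Thus $\rho(z)=z$ and

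$$P(z)=\{(z^{-2},z^{-1})\},\qquad v(z)=-\tfrac13z^{-3},\qquad v'(z)=z^{-4}.$$

This one problem in two variables attains all three rates. For $r=2$, unconstrained minimization of $zx^2-2x$ does the same, with $P(z)=\{z^{-1}\}$ and $v(z)=-z^{-1}$.

Proposition 1 controls one solution for each parameter. The next result controls all of them, including those arbitrarily far from the origin.

**PROPOSITION 2:** *Under the hypotheses of Proposition 1, let $z_0\in Z$ with $\rho(z_0)>0$. There is $\lambda$, which may depend on $z_0$, such that for all $z$ near $z_0$,*

$$P(z)\subset P(z_0)+\lambda\|z-z_0\|^{1/(r-1)}B. \tag{12}$$

PROOF: Restricting the parameters to a small cube about $z_0$, we may assume $U=\emptyset$. We use induction on $n$, the case $n=0$ being trivial. If the assertion fails, there are $z_k\to z_0$, $z_k\ne z_0$, and $x_k\in P(z_k)$ such that, with

$$\eta_k:=\|z_k-z_0\|,\qquad\varepsilon_k:=\eta_k^{1/(r-1)},\qquad\delta_k:=d[x_k,P(z_0)],$$

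we have $\delta_k/\varepsilon_k\to\infty$. We may assume $\eta_k\le1$, so that $\eta_k\le\varepsilon_k$. Put $w_k:=(x_k,z_k)$. After passing to a subsequence there are two cases.

*The $x_k$ are bounded.* Let $\bar x_k$ be a nearest point of $P(z_0)$ to $x_k$, and put $\bar w_k:=(\bar x_k,z_0)$ and $M:=[D\ \ E]$. Impose two requirements on $\xi\in\mathbb R^{n+m}$: its parameter component is $z_k-z_0$, and each $(M\xi)_i$ lies between $0$ and $(M(w_k-\bar w_k))_i$. This is a linear system whose matrix is independent of $k$. It is solved by $w_k-\bar w_k$, and the origin violates only the first requirement. By Hoffman's theorem it has a solution $\xi_k$ with $\|\xi_k\|\le C\eta_k$.

The second requirement ensures that $\bar w_k+\xi_k$ and $w_k-\xi_k$ lie in $G$. Their parameters are $z_k$ and $z_0$ respectively. Optimality of $x_k$ gives $f(w_k)\le f(\bar w_k+\xi_k)$, and hence

$$\begin{aligned}f(w_k-\xi_k)-v(z_0)&\le[f(\bar w_k+\xi_k)-f(\bar w_k)]-[f(w_k)-f(w_k-\xi_k)]\\&=\int_0^1\langle\nabla f(\bar w_k+t\xi_k)-\nabla f(w_k-\xi_k+t\xi_k),\,\xi_k\rangle\,dt\\&\le C\eta_k(\delta_k+\eta_k).\end{aligned}$$

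For large $k$, the $x$-component of $w_k-\xi_k$ is at distance at least $\delta_k/2$ from $P(z_0)$. Lemma 1, applied to $f(\cdot,z_0)-v(z_0)$ on $X(z_0)$, gives $\delta_k^r\le C\eta_k\delta_k$. Thus $\delta_k\le C\varepsilon_k$, a contradiction.

*The norms $\|x_k\|$ tend to infinity and $x_k/\|x_k\|\to u$.* By (10), Lemma 2 applies. Since $x_k$ is optimal, (7) and (4) force $\ell_u(w_k)=q_u(w_k)=0$ for large $k$. By (5), $q_u$ is nonnegative on the polyhedral convex set $\{w\in G\mid\ell_u(w)=0\}$. By Lemma 1, its zeros there form a finite union of polyhedral convex sets. We may suppose that one of these, $G'$, contains every $w_k$. From (4),

$$f(w+tu)=f(w)\qquad(w\in G',\ t\in\mathbb R). \tag{13}$$

Let $\pi$ be the orthogonal projection of $\mathbb R^n$ on $u^\perp$. Consider problem (1) with $G$ replaced by $\{(\pi x,z)\mid(x,z)\in G'\}$. It has $n-1$ variables. Its parameter set is closed and contains each $z_k$, so it contains $z_0$.

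By (13), its optimal value $v^\circ$ satisfies $v^\circ\ge v$ and $v^\circ(z_k)=v(z_k)$, and $\pi x_k$ is a solution for $z_k$. Both value functions are continuous on their parameter sets by Proposition 1. Hence $v^\circ(z_0)=v(z_0)$.

The induction hypothesis now gives, for large $k$, points $(x_k',z_0)\in G'$ with

$$f(x_k',z_0)=v(z_0),\qquad \|\pi(x_k-x_k')\|\le C\varepsilon_k.$$

Choose $x_k''$ on the line $x_k'+\mathbb Ru$ with $\|x_k''-x_k\|\le C\varepsilon_k$. The point $(x_k'',z_0)$ satisfies every constraint of $G$ with $D_iu=0$. The remaining constraints have $D_iu<0$, and they are violated by at most $C\varepsilon_k$ because $w_k\in G$. So for a suitable constant $C'$ we have $x_k''+C'\varepsilon_ku\in X(z_0)$, and by (13) this point belongs to $P(z_0)$. Again $\delta_k\le C\varepsilon_k$, and this contradiction completes the proof.

The first case combines the usual passage from growth conditions to stability [5] with an exchange argument of the kind used in [6].

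The exponent in (12) is best possible: minimizing $x^r/r-zx$ over $x\ge0$, for $z\in[0,1]$, gives $P(z)=\{z^{1/(r-1)}\}$.

Moreover, unlike the modulus in [16, Prop. 1], $\lambda$ cannot be chosen independently of $z_0$, even when $G$ is bounded. For $r=2$, minimize $z_1x^2-2z_2x$ with $x\in[0,1]$ and $z\in[0,1]^2$. At $z_0=(s,0)$, $s>0$, one needs $\lambda\ge1/s$. For $r=3$, minimize

$$x_1^2-2z_1x_1x_2+z_2x_2^2+x_1^3-z_3x_2,\qquad x\in[0,1]^2,\ z\in[0,1]^3.$$

At $z=(s,s^2,t)$, $s>0$, the objective is $(x_1-sx_2)^2+x_1^3-tx_2$, which is convex on the square. Its only minimizer for $t=0$ is the origin, while for small $t>0$ it has a minimizer with $x_1=(t/(3s))^{1/2}$. Hence $\lambda\ge(3s)^{-1/2}$ at $(s,s^2,0)$.

The restriction on the total degree cannot be relaxed either. For $z\in[0,1]$, minimize over $\mathbb R^2$ the function

$$(x_2-zx_1)^2+zx_2^2-2x_2. \tag{14}$$

It is a convex quadratic in $x$, and it has just one term of total degree four. Every one of these problems has a solution, so $\rho\equiv1$. Yet

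$$P(0)=\mathbb R\times\{1\},\quad v(0)=-1,\qquad P(z)=\{(z^{-2},z^{-1})\},\quad v(z)=-z^{-1}\quad(z>0).$$

Thus (9), (10) and (11) all fail, and (12) fails for every positive exponent.

Add a variable $x_3$ and the constraint $x_3=z$. Replacing $z$ by $x_3$ throughout (14) gives the same failures for a fixed quartic objective, with only the right-hand side perturbed. Replacing just $z^2x_1^2$ by $zx_3x_1^2$ gives them for a cubic in $x$ whose coefficients are affine in $z$.

**3. Applications to parametric programming.** We first consider a multifunction $A$ from $\mathbb R^n$ to $\mathbb R^m$ that is *polyhedral*, meaning that its graph is a finite union of polyhedral convex sets. Following [16], write

$$Af(z):=\inf\{f(x,z)\mid x\in A^{-1}(z)\}.$$

Proposition 3 of [16] gives a lower estimate for $Af$ near $z_0$ when $A^{-1}(z_0)$ is bounded. For cubic objectives that hypothesis can be replaced by a necessary and sufficient condition.

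**PROPOSITION 3:** *Let $A$ be polyhedral, let $f$ have total degree at most three, and let $Af(z_0)$ be finite. There is a constant $C$ with*

$$Af(z)\ge Af(z_0)-C\|z-z_0\|\quad\text{for all $z$ near $z_0$}$$

*if and only if $Af>-\infty$ on a neighborhood of $z_0$.*

PROOF: Necessity is clear. For sufficiency, choose a closed cube $V$ centered at $z_0$ on which $Af>-\infty$. Intersect each piece of the graph of $A$ with $\mathbb R^n\times V$, discarding empty intersections. By Proposition 1, the resulting value functions $v_i$ are Lipschitzian on their parameter polytopes $Z_i$, with a common modulus $C$.

A point $z$ sufficiently near $z_0$ belongs only to those $Z_i$ that contain $z_0$. For each such $i$,

$$v_i(z)\ge v_i(z_0)-C\|z-z_0\|\ge Af(z_0)-C\|z-z_0\|.$$

Since $Af(z)$ is the least of these $v_i(z)$, or $+\infty$ if there are none, the result follows.

Example (14) shows that this equivalence is false in degree four.

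Propositions 2 and 4 of [16] supply constants for each bounded set of parameters. We next find how fast the corresponding constants for (1) can grow with the size of that set.

**PROPOSITION 4:** *Let $f$ and $r$ be as in Proposition 1. Allow $Z$ to be unbounded, and suppose that $v$ is finite on $Z$. There is $C$ such that for all $R\ge1$ and $z,z'\in Z\cap RB$,*

$$d[0,P(z)]\le CR^r,\qquad|v(z)|\le CR^{2r},\qquad|v(z)-v(z')|\le CR^{2r}\|z-z'\|.$$

*None of these exponents can be reduced.*

PROOF: The expression $\hat f(x,z,\tau):=\tau^3f(x/\tau,z/\tau)$ defines a polynomial of total degree at most three and of degree at most $r$ in $x$. Minimize it, with parameters $(z,\tau)$, subject to

$$Dx+Ez\le\tau a,\qquad z\in[-1,1]^m,\qquad0\le\tau\le1.$$

Mark the objects belonging to this problem with hats. At its parameters with $\tau>0$ we have

$$\hat v(z,\tau)=\tau^3v(z/\tau),\qquad\hat P(z,\tau)=\tau P(z/\tau).$$

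It can therefore be unbounded below only when $\tau=0$, and so $\hat\rho(z,\tau)\ge\tau$. Apply (9)–(11) at $(z/R,1/R)$ and $(z'/R,1/R)$. After rescaling, the three bounds become $CR\cdot R^{r-1}$, $CR^3\cdot R^{2r-3}$ and $CR^2\cdot R^{2r-2}\|z-z'\|$, as required.

For sharpness, take $z=(s,t)$ with $1\le s\le2$ and $t\ge0$. For $r=3$, minimizing $sx_1^2-2tx_1x_2+\frac23x_2^3$ subject to $x_2\ge0$ gives

$$P(z)=\{(t^3/s^2,\ t^2/s)\},\qquad v(z)=-t^6/(3s^3).$$

For $r=2$, minimizing $sx^2-2t^2x$ over $\mathbb R$ gives $P(z)=\{t^2/s\}$ and $v(z)=-t^4/s$. Letting $t\to\infty$, and comparing $s=1$ with $s=2$, we see that all the exponents are attained.

We now return to the quadratic program (2). Let $Z$ be any polytope of data $(H,c,b)$ on which (2) is feasible and bounded below. The matrices $H$ may be indefinite, and their rank may vary. Propositions 1 and 2, with $r=2$ and $\rho\equiv1$, show that:

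- the optimal value is Lipschitzian on $Z$;
- one bounded set meets all the solution sets;
- the solution multifunction, restricted to $Z$, is locally upper Lipschitzian at every point, with a modulus depending on the point.

For the objective $\sum_i z_i(\langle a_i,x\rangle-b_i)^2$, with $z$ in the unit simplex, the second statement reduces to the known boundedness of weighted least squares solutions [18]. The matrix $D$ must stay fixed, since even $\min\{x\mid zx\ge z,\ x\ge0\}$ is discontinuous on $[0,1]$.

When $P$ is polyhedral, [16, Prop. 4] gives Lipschitz continuity of the optimal value on every bounded *convex* set of solvable problems. Our last result shows that once the Hessian varies, polytopes are the only compact convex sets for which this can be guaranteed.

**PROPOSITION 5:** *Let $W\subset\mathbb R^m$ be a nonempty compact convex set that is not a polytope. There are affine functions $\alpha$ and $\beta$, with $\alpha\ge0$ on $W$, such that the problem*

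$$\text{minimize }\ \alpha(z)x^2-2\beta(z)x\quad\text{subject to }\ x\ge0 \tag{15}$$

*has a solution for each $z\in W$, but its optimal value is not Lipschitzian on $W$, and no bounded set meets all these solution sets.*

PROOF: Consider the following property of a nonempty compact convex set $Y$.

$(*)$ If $\alpha,\beta$ are affine, $\alpha\ge0$ on $Y$, and $\beta\le0$ on $Y\cap\{\alpha=0\}$, then $\beta\le C\alpha$ on $Y$ for some $C>0$.

We show by induction on the dimension that $(*)$ forces $Y$ to be a polytope. This is clear for a point. Otherwise, work in the affine hull of $Y$, so that $Y$ has interior. For each unit vector $u$ put

$$\alpha_u(z):=\langle u,z\rangle-\min_{y\in Y}\langle u,y\rangle,\qquad Y_u:=Y\cap\{\alpha_u=0\}.$$

The face $Y_u$ inherits $(*)$. Indeed, let $\alpha,\beta$ satisfy its hypotheses on $Y_u$. Applying $(*)$ on $Y$ to $\alpha_u$ and $-\alpha$, we find $C_1$ with $\alpha+C_1\alpha_u\ge0$ on $Y$. Then $\alpha':=\alpha+(C_1+1)\alpha_u$ is nonnegative on $Y$, and its zeros in $Y$ are exactly those of $\alpha$ in $Y_u$. So $\beta\le C\alpha'$ on $Y$, which gives $\beta\le C\alpha$ on $Y_u$.

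By induction $Y_u$ is a polytope. Apply $(*)$ to $\alpha_u$ and to each of finitely many inequalities defining $Y_u$. Hoffman's theorem then gives $C_u>0$ with $d[z,Y_u]\le C_u\alpha_u(z)$ on $Y$. If $u'$ is a unit vector with $\|u'-u\|<1/C_u$, and $z\in Y\setminus Y_u$ has nearest point $\bar z$ in $Y_u$, then

$$\langle u',z-\bar z\rangle\ge\alpha_u(z)-\|u'-u\|\,\|z-\bar z\|>0.$$

Hence $Y_{u'}\subset Y_u$. By compactness of the unit sphere, finitely many of the polytopes $Y_u$ cover the boundary of $Y$. Their convex hull is $Y$, which completes the induction.

Thus $W$ fails $(*)$. Choose $\alpha$ and $\beta$ exhibiting the failure. Then $\beta/\alpha$ is unbounded above on $W\cap\{\alpha>0\}$, and by continuity also on $\operatorname{ri}W$. In particular, $\alpha$ is not constant on $W$.

At points of $W$ where $\alpha=0$, the choice $x=0$ solves (15). Where $\alpha>0$, the unique solution is $x(z)=\beta(z)_+/\alpha(z)$, which is unbounded. At points of $\operatorname{ri}W$ where $\beta>0$, the optimal value is $-\beta^2/\alpha$. Its gradient within $\operatorname{aff}W$ is

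$$x(z)^2\,\nabla\alpha-2x(z)\,\nabla\beta.$$

This is unbounded because $\nabla\alpha\ne0$. The optimal value is therefore not Lipschitzian on $W$, and the proposition is proved.

Propositions 1 and 5 together characterize polytopes by a continuity property of quadratic programs. Earlier characterizations in this spirit are those of Gale, Klee and Rockafellar [7], by semicontinuity of convex functions, and of Walkup and Wets [19], by Lipschitz continuity of sections.
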